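# Rippled place cell arrays and trajectory estimation at high spike rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how place cells of a given shape should be laid out when the mean spike rate is fixed and all positions are equally likely. For Gauss–Markov movement with independent, identically distributed coordinates, we find the second term in the high rate expansion of the causal mean square error. For several Gaussian field shapes we minimize this term over all periodic layouts. On a line, with tuning curves of width $\sigma$, the uniform array is beaten at all sufficiently high rates. The density of centers $1+\cos(s/\sigma)$ is optimal through second order, whatever the order and coefficients of the movement model. For circular fields in two or more dimensions, the uniform array is optimal through second order. For planar elliptical fields with two perpendicular orientations, the optimum is a pattern of stripes or squares.

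*Keywords:* Place cells; Poisson processes; Nonlinear filtering; Population coding; Symmetry breaking

## 1. Introduction

This paper concerns where place cells should be put. Twum-Danso and Brockett (2001) estimate a Gauss–Markov trajectory from Poisson cells with Gaussian tuning curves centered on a regular lattice. They replace the sum of the tuning curves by a constant, as is exact for a dense uniform array, and obtain a Gaussian conditional density. In that limit silence carries no information. We ask whether the uniform array makes the best use of a given total spike rate. To exclude the obvious reason for a negative answer, we make all positions equally likely.

For the uniform array, the exact filter and bounds on its error appear in Rhodes and Snyder (1977). Susemihl, Meir and Opper (2013) analyze its variance process and optimize the tuning width. Harel, Meir and Opper (2016) treat nonuniform arrays with an approximate filter and optimize them numerically. There, as in the static theory of Ganguli and Simoncelli (2014), the nonuniformity reflects that of the prior. Arguments based on Fisher information cannot settle our question, because different arrays can have the same Fisher information at every point.

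Our results go beyond this work in two respects.

1. We obtain the second term of the true filtering error for periodic arrays with constant Fisher information. The conditional density need not be Gaussian. We find that skewness of the score always lowers this term.
2. We prove a matching lower bound that lets the array and its period depend on the spike rate. This identifies the optimal layouts for the Gaussian fields described in the abstract.

For example, take Brownian motion on a line, Gaussian tuning curves of unit width, and mean spike rate $\lambda\to\infty$. The error of the uniform array and the least error of any periodic array are, respectively,

$$\frac1{\sqrt\lambda}+\frac{3}{8\lambda}+o(\lambda^{-1})\qquad\text{and}\qquad \frac1{\sqrt\lambda}+\Big(\frac38-\frac7{144e}\Big)\frac1\lambda+o(\lambda^{-1}).\tag{1}$$

The second expansion is attained by the density $1+\cos s$. The gain is small, but the optimal layout is far from uniform.

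The tools have familiar sources. The first order bound is of the type due to Van Trees (1968) and Bobrovsky and Zakai (1976), and its refinement by quadratic scores follows Bhattacharyya (1946). The tensors that appear are those of static second order theory (Amari, 1985; Efron, 1975; Ghosh, Sinha & Joshi, 1982). Picard (1986) developed expansions for filtering in small additive noise.

Sections 2 and 3 describe the models. Section 4 writes the excess error as an exact square, and Section 5 evaluates it. Section 6 finds the optimal arrays, and Section 7 compares them with additive noise. Two technical proofs are in the appendices.

## 2. A Gauss–Markov model for movement

The position is $y(t)=y_0+x(t)\in\mathbb R^m$ for $0\le t\le T$, with $T$ fixed. The coordinates of $x$ are independent, have zero initial data, and each satisfy

$$x^{(n)}+a_{n-1}x^{(n-1)}+\dots+a_0x=\dot w .$$

Here $n\ge1$, the $a_i$ are real constants and $w$ is a standard Wiener process. Brownian motion has $n=1$, and position–velocity models have $n=2$. The starting point $y_0$ is known to the decoder, independent of $w$, and uniform on a period cell of the array. Thus at each time the position modulo the periods is uniform and independent of $w$.

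Put

$$\tau=\lambda^{-1/(2n)},\qquad \varepsilon=\tau^{n-1/2},\qquad L=T/\tau .$$

We measure time in units of $\tau$ and write the position as $y_t=y_0+\varepsilon\xi_t$ for $0\le t\le L$. The mean spike rate becomes $\varepsilon^{-2}$. With a new standard Wiener process $w$,

$$\mathcal D\xi=\dot w,\qquad \mathcal D=\frac{d^n}{dt^n}+\sum_{i<n}\tau^{n-i}a_i\frac{d^i}{dt^i}.$$

Let $\mathcal H$ be the subspace of $H^n(0,L)$ with zero initial data. Let $C(t,u)=C_t(u)$ be its reproducing kernel for the inner product

$$\mathcal E(g,g')=\int_0^L(\mathcal Dg\,\mathcal Dg'+gg')\,du,$$

and write $h_t=C(L,t)$. This kernel is the conditional covariance of a coordinate of $\xi$ observed in unit white noise. Hence

$$D_0=m\varepsilon^2h_L$$

is the Kalman–Bucy position error when, in the original units, $\sqrt\lambda\,y$ is observed in unit white noise.

Let $C_n$ be the reproducing kernel of $H^n(0,\infty)$ with squared norm $\int\{(g^{(n)})^2+g^2\}$, and define

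$$B_n=\int_0^\infty C_n(0,a)^2C_n(a,a)\,da,\qquad G_n=\frac12\int_0^\infty\!\!\int_0^\infty C_n(0,a)C_n(0,b)C_n(a,b)^2\,da\,db .$$

**Lemma 1.** There are $K,c>0$ such that $|C(t,u)|\le Ke^{-c|t-u|}$ for all large $\lambda$. Moreover, $C(L-a,L-b)\to C_n(a,b)$ as $\lambda\to\infty$, and $G_n>0$.

The proof is in Appendix A.

**Example.** For $n=1$ we have $C_1(a,b)=\frac12(e^{-|a-b|}+e^{-a-b})$. Therefore $B_1=3/8$ and

$$G_1=\frac1{12}\int_0^\infty e^{-4a}(e^a+e^{-a})^2\,da=\frac7{72}.$$

## 3. Place cell arrays as measurement models

Fix field shapes $f_1,\dots,f_r$ on $\mathbb R^m$. We write $\ell=\log f_j$, suppressing $j$, and subscripts on $\ell$ denote partial derivatives. Repeated coordinate indices are summed, and tensors carry the Euclidean norm.

We assume that each $\ell$ is smooth and uniformly concave, with bounded derivatives of every order at least two. If $m\ge2$, we assume that the shapes are Gaussian. We also require

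$$\sum_j\int f_j=1,\qquad \sum_j\int f_j\,\ell_i\ell_k=\delta_{ik}.$$

On a line these are normalizations. In higher dimensions the second also makes the population isotropic on average.

**Definition.** An *array* $\nu=(\nu_1,\dots,\nu_r)$ consists of nonnegative measures on $\mathbb R^m$, each of mean density one, that are periodic under a common lattice of full rank. Given the path, spikes with shape $j$ and center in $ds$ form a Poisson process of rate $\lambda f_j(y-s)\nu_j(ds)$ in the original time units. The *data* are $y_0$ and the labeled spikes up to time $T$. We let $D(\nu)$ be the least mean square error in estimating $y(T)$ from the data.

Every array has mean spike rate $\lambda$. An atom of $\nu_j$ is a single cell, and its mass is that cell's gain. The *uniform array* has every $\nu_j$ equal to Lebesgue measure.

For a function $q$, which may depend on $j$, put

$$[q](y)=\sum_j\int (qf_j)(y-s)\,\nu_j(ds).$$

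We need the total rate $V=[1]$, the Fisher information $J_{ik}=[\ell_i\ell_k]$, and

$$\beta=[\ell_{ik}\ell_{ik}],\qquad \Gamma_{ikl}=\tfrac12[\ell_i\ell_k\ell_l],\qquad \Gamma'_{ikl}=-[\ell_{ik}\ell_l].$$

Let $\langle\cdot\rangle$ denote the average over a period cell. Then $\langle J\rangle=I$, and $\bar\beta=\langle\beta\rangle$ does not depend on the array.

**Definition.** An array is *balanced* if $J(y)=I$ for all $y$.

Differentiating $J$ gives

$$\Gamma'_{ikl}=\Gamma_{ikl}-\tfrac12(\partial_iJ_{kl}+\partial_kJ_{il}-\partial_lJ_{ik}),\tag{2}$$

so $\Gamma'=\Gamma$ for balanced arrays. For Gaussian shapes with precision matrices $P_j$, put $V_j=f_j*\nu_j$. Then $\Gamma'=\nabla\sum_jV_jP_j$, and

$$J=\sum_jV_jP_j+\nabla^2V,\qquad\text{so that}\quad \Gamma=-\nabla^3V\ \text{ if }J\equiv I.\tag{3}$$

## 4. Reconstruction I: the excess error as a square

Let $N$ be the counting measure of the spikes in rescaled time. Let $\tilde N$ be $N$ minus its intensity given the path. Define

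$$dM^q_t=\varepsilon\int q(y_t-s)\,N(dt,dj,ds)-\varepsilon^{-1}[q](y_t)\,dt,\tag{4}$$

and set $\eta^i=M^{\ell_i}$ and $\zeta^{ik}=-M^{\ell_{ik}}$. These processes have finite variation, and all integrals against them are taken pathwise. Time integrals run over $[0,L]$, and $J_t$ means $J(y_t)$, with the same convention for other functions of position.

Let $\partial_g$ denote differentiation with respect to $\xi$ in a direction $g\in\mathcal H^m$, with the data held fixed. From (4),

$$\partial_g\,dM^q_t=g^l_t\big(\varepsilon\,dM_t^{\partial_lq}-[q\ell_l](y_t)\,dt\big).\tag{5}$$

Define

$$W_t=\int\mathcal DC_t\,dw,\qquad z_t=W_t-\int C(t,u)\,d\eta_u,\qquad d\Theta_u=\varepsilon\,d\zeta_u+(J_u-I)\,du .$$

By (5) and the reproducing property,

$$\partial_gz_t=g_t+\int C(t,u)\,d\Theta_u\,g_u.\tag{6}$$

By Bayes' rule, the conditional law of $\xi$ has density proportional to

$$\exp\Big(-\varepsilon^{-2}\int V_t\,dt\Big)\prod_{\text{spikes }(t,j,s)}f_j(y_t-s)$$

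with respect to its prior. The logarithmic derivative of this density along $g$ is $\int g\cdot d\eta$. Write $\partial_t^k$ for $\partial_g$ when $g$ is $C_t$ times the $k$th unit vector. Gaussian integration by parts gives

$$E(z^k_tF\mid\text{data})=E(\partial_t^kF\mid\text{data}).\tag{7}$$

This applies to every $F$ below, since for fixed data each is smooth and, with its derivatives, of polynomial growth.

**Lemma 2.** Let $\hat\xi$ be a square integrable function of the data, and put $\Delta=\xi_L-\hat\xi-z_L$. For every array,

$$\varepsilon^2E|\xi_L-\hat\xi|^2=D_0+\varepsilon^2E|\Delta|^2,\qquad \partial^k_t\Delta^i=-\int C(t,u)h_u\,d\Theta^{ik}_u.\tag{8}$$

**Proof.** By (7), $E\,z_L\cdot(\xi_L-\hat\xi)=mh_L$. Since $\langle J\rangle=I$, we have $E\,d\Theta=0$, so (6) and (7) also give $E|z_L|^2=mh_L$. Expanding $E|\Delta|^2$ proves the first identity. The second follows from (6). ∎

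We need estimates that are uniform over arrays, although arrays may be arbitrarily dense in places. Put

$$\omega(y)=1+\sum_j\int(1+|y-s|^2)^{-m}\nu_j(ds).$$

Then $\langle\omega\rangle\le K$ and $|\nabla\omega|\le m\omega$. Also $|[q]|\le K_q\,\omega$ for each $q$ of polynomial growth. None of these constants depends on the array.

Fix $R$ and let $\Omega$ be the event $\omega(y_L)\le2R$. Let $\chi=\chi_0(\omega(y_L)/R)$, where $\chi_0$ is smooth with values in $[0,1]$, equals one on $[0,1]$, and vanishes on $[2,\infty)$. For a fixed array we take $R>\max\omega$, so that $\chi=1$.

For random variables, $X=O(\delta)$ will mean that every moment of $1_\Omega X/\delta$ is bounded, uniformly in $\lambda$ and in any time arguments. We write $o(\delta)$ if these moments tend uniformly to zero. On $\Omega$ we have $\omega(y_t)\le2Re^{m|y_t-y_L|}$, and $y_t-y_L$ is Gaussian with bounded variance. Hence $\omega(y_t)=O(1)$.

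Predictability will refer to the filtration that contains the whole path from the start and reveals the spikes as they occur. Consider a differential with predictable coefficients,

$$dX_t=b_t\,dt+\varepsilon\int q_t(j,s)\,\tilde N(dt,dj,ds).$$

We call it $O(\delta)$ if $b_t=O(\delta)$ and $|q_t(j,s)|$ is at most an $O(\delta)$ process times a fixed power of $1+|y_t-s|$.

**Lemma 3.** If $dX=O(\delta)$ and $dX'=O(\delta')$, then

$$\int C(t,u)\,dX_u=O(\delta),\qquad \iint h_tC(t,u)\,dX_t\,dX'_u=O(\delta\delta').$$

The proof is in Appendix B. In particular, $z_t=O(1)$.

We now introduce the variable that governs $\Delta$. Write $\Gamma[v]_{ik}=\Gamma_{ikl}v^l$ and $\gamma_i=\Gamma_{ikk}$, and put

$$dA_t=h_t\big(d\zeta_t+\tfrac12\Gamma_t[z_t]\,dt\big),\qquad U_0=\int dA_t\,z_t+\tfrac12\int h_tC(t,t)\gamma_t\,dt,$$

$$\Phi=B_n\beta-G_n|\Gamma|^2 .$$

**Lemma 4.** Let the array depend on $\lambda$, and suppose that $J_L\to I$ and $\nabla J(y_L)\to0$ in probability. Then $J_t-I$, $\nabla J(y_t)$ and $\Gamma'_t-\Gamma_t$ are $o(1)$, and

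$$E\,\chi^2|U_0|^2=E\,\chi^2\Phi_L+o(1),\tag{9}$$

$$E\,\chi\iint C(t,u)h_u\,dA^{ik}_t\,d\zeta^{ik}_u=E\,\chi\Phi_L+o(1).\tag{10}$$

**Proof.** The laws of $J_t$ and $\nabla J(y_t)$ do not depend on $t$, and both variables are $O(1)$. Together with (2), this proves the first assertion.

Expand the left sides of (9) and (10) in cumulants given the path. The covariance of $dM^q$ and $dM^{q'}$ is $[qq']\,dt$, carried by the diagonal. A cumulant of order $d$ has a factor $\varepsilon^{d-2}$, so the terms involving $d\ge3$ tend to zero.

In the remaining terms, functions $[q](y_t)$ are integrated against kernels that decay exponentially in $L-t$. Their gradients are bounded by $K\omega$, and $y_{L-a}-y_L\to0$ in probability for fixed $a$. By dominated convergence we may evaluate them all at $y_L$, and then replace $J$ by $I$ and $\Gamma'$ by $\Gamma$. Since $y_L$ modulo the periods is independent of $w$, what remains is Wick's rule with the pairings

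$$z^k_tz^l_u\mapsto C(t,u)\delta_{kl},\qquad z^l_t\,d\zeta^{ik}_u\mapsto-C(t,u)\Gamma_{ikl}\,du,\qquad d\zeta^{ik}_t\,d\zeta^{ik}_u\mapsto\beta\,\delta(t-u)\,dt\,du .$$

Under these pairings $U_0$ has mean zero. By Lemma 1, its two random terms have the following limiting moments, summed over coordinates:

- $\int h\,d\zeta\,z$ has variance $B_n\beta+2G_n|\Gamma|^2$;
- $\frac12\int h\,\Gamma[z]z\,dt$ has variance $G_n|\Gamma|^2$;
- their covariance is $-2G_n|\Gamma|^2$.

This proves (9). In (10) the two parts of $dA$ contribute $B_n\beta$ and $-G_n|\Gamma|^2$. ∎

## 5. Reconstruction II: the second term

**Theorem 1.** Under the assumptions of Sections 2 and 3, fix an array $\nu$ and let $\lambda\to\infty$. If $\nu$ is not balanced, then $\liminf D(\nu)/D_0>1$. If $\nu$ is balanced, then

$$D(\nu)=D_0+\varepsilon^4\big(B_n\bar\beta-G_n\langle|\Gamma|^2\rangle+o(1)\big).$$

**Remark 1.** Here $D_0$ has order $\varepsilon^2=\lambda^{-1+1/(2n)}$. For Gaussian shapes, (3) shows that the gain over the uniform array is $\varepsilon^4(G_n\langle|\nabla^3V|^2\rangle+o(1))$. It is determined by the variation of the summed tuning curve $V$, which is what makes silence informative.

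The theorem follows from two propositions.

**Proposition 1.** For a fixed balanced array, $D(\nu)\le D_0+\varepsilon^4(\langle\Phi\rangle+o(1))$.

**Proof.** By (8) and (9), it suffices to construct an estimator with $\Delta=-\varepsilon U_0+O(\varepsilon^2)$.

*A pilot estimate.* We use the center of mass map of Twum-Danso and Brockett for the first shape,

$$\phi(y)=V_1(y)^{-1}\int s\,f_1(y-s)\,\nu_1(ds),\qquad V_1=f_1*\nu_1 .$$

Its Jacobian is the covariance of $s$ and $\nabla\ell(y-s)$ under these weights. For $m=1$ this is positive, by concavity of $\ell$. For a Gaussian shape, $P_1\nabla\phi=P_1\mathrm{Cov}(s)P_1$ is positive definite. Periodicity makes the positivity uniform. Thus $\phi$, or $P_1\phi$, is strongly monotone, and $\phi$ has a Lipschitz inverse on $\mathbb R^m$.

Choose a polynomial $\kappa$ with $\int_0^1a^i\kappa(a)\,da=\delta_{i0}$ for $0\le i<n$. For $t\ge1$, use the spikes of the first shape to form

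$$(\hat V_t,\hat S_t)=\varepsilon^2\sum_{t-1\le u<t}\kappa(t-u)\,(1,s),\qquad \bar y_t=\phi^{-1}\Big(\frac{\hat S_t}{\max(\hat V_t,\min V_1)}\Big),$$

where $u$ and $s$ are the time and center of a spike. For $t<1$ put $\bar y_t=y_0$.

The compensated part of the sum is $O(\varepsilon)$, by the inequality in Appendix B. Its compensator is $\int_0^1\kappa(a)F(y_{t-a})\,da$, where $F=(V_1,V_1\phi)$ and its derivatives have at most linear growth. In the original time units, the $(n-1)$st derivative of $F(y(\cdot))$ is Hölder of order $1/2$ in every moment norm. By Taylor's formula the compensator is $F(y_t)+O(\tau^{n-1/2})=F(y_t)+O(\varepsilon)$. Hence

$$p_t=(y_t-\bar y_t)/\varepsilon$$

is predictable and $O(1)$.

*Linearization.* Define $\bar M^q$, $\bar\eta$ and $\bar\zeta$ by putting $\bar y$ in place of $y$ in (4). These are functions of the data, and

$$d\bar M^q=\varepsilon\int q(\bar y-s)\,d\tilde N+\varepsilon^{-1}\sum_j\int q(\bar y-s)\{f_j(y-s)-f_j(\bar y-s)\}\,\nu_j(ds)\,dt .$$

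For $q=\ell_i$ or $q=\ell_{ik}$, both coefficients have bounded derivatives in $\bar y$, apart from the displayed powers of $\varepsilon$. Taylor's formula gives

$$d\bar M^q=dM^q-\varepsilon p^l\,dM^{\partial_lq}+p^l[q\ell_l]\,dt-\varepsilon p^kp^l\big[\ell_l\,\partial_kq+\tfrac12q(\ell_{kl}+\ell_k\ell_l)\big]dt+O(\varepsilon^2).$$

Since $J=I$ and $\Gamma'=\Gamma$, this reads

$$d\bar\eta=d\eta+p\,dt+\varepsilon\,dX,\qquad dX=d\zeta\,p+\tfrac12\Gamma[p]p\,dt+O(\varepsilon),\qquad d\bar\zeta=d\zeta+\Gamma[p]\,dt+O(\varepsilon).$$

Put $\bar\xi=(\bar y-y_0)/\varepsilon=\xi-p$, and compute from the data

$$\tilde\xi_t=\int C(t,u)(\bar\xi_u\,du+d\bar\eta_u),\qquad v_t=\tilde\xi_t-\bar\xi_t .$$

We have $\xi_t=W_t+\int C(t,u)\xi_u\,du$, because by the reproducing property the two sides are Wiener integrals with the same integrand. Therefore

$$\xi_t-\tilde\xi_t=z_t-\varepsilon\int C(t,u)\,dX_u,\qquad v_t=p_t-z_t+\varepsilon\int C(t,u)\,dX_u.\tag{11}$$

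*A quadratic correction.* Again from the data, compute

$$Q=\int h_t\big\{d\bar\zeta_t\,v_t-\tfrac12\Gamma(\bar y_t)[v_t]v_t\,dt-\tfrac12C(t,t)\gamma(\bar y_t)\,dt\big\}.$$

The process $v_t$ is the predictable process $p_t-W_t$ plus an integral of the kind treated in Lemma 3. By that lemma, it costs $O(\varepsilon)$ to replace $d\bar\zeta$ by $d\zeta+\Gamma[p]\,dt$, then $v$ by $p-z$, and then $\bar y$ by $y$. The symmetry of $\Gamma$ gives

$$\Gamma[p](p-z)-\tfrac12\Gamma[p-z](p-z)=\tfrac12\Gamma[p]p-\tfrac12\Gamma[z]z .$$

Thus $Q=\int h\,dX-U_0+O(\varepsilon)$. By (11), the estimator $\hat\xi=\tilde\xi_L-\varepsilon Q$ has $\Delta=-\varepsilon U_0+O(\varepsilon^2)$. ∎

**Proposition 2.** Let $\nu^\lambda$ be any arrays with $D(\nu^\lambda)/D_0\to1$ along a sequence $\lambda\to\infty$. Then $J_L\to I$ in probability, and for each fixed $R$,

$$D(\nu^\lambda)\ge D_0+\varepsilon^4\big(E\,(2\chi-\chi^2)\Phi_L+o(1)\big).$$

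**Proof.** Let $\hat\xi$ be the conditional mean. By (8), $E|\Delta|^2\to0$. Put $F=\chi(J_L-I)$ and apply (7) to $\Delta^iF^{ik}$. Since $d\zeta$ has mean zero given the path,

$$E\,\Delta^i(z_L^k-\partial^k_L)F^{ik}=-E\int h_u^2F^{ik}(J_u-I)^{ik}\,du=-E\,\chi|J_L-I|^2\int h_u^2\,du+o(1).$$

The left side tends to zero by the Cauchy–Schwarz inequality, and $\int h_u^2\,du$ has a positive limit. Since $P(\chi\ne1)\le K/R$ and $R$ is arbitrary, $J_L\to I$ in probability.

A difference quotient of $J$ with step $\delta\le1$ differs from the corresponding derivative by at most $K\delta\omega$. The position is uniform modulo the periods, so each such quotient tends to zero in probability. Hence $\nabla J(y_L)\to0$ in probability, and Lemma 4 applies.

Now define

$$U^i=\int(z_t^k-\partial_t^k)(\chi\,dA^{ik}_t).$$

Here $\partial_t^k$ acts on the density at $t$ of $\chi\,dA$ with respect to Lebesgue measure plus the counting measure of the spike times. That reference measure is fixed by the data. Equations (5) and (6) and Lemma 3 give

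$$\int\partial_t^k\,dA_t^{ik}=\int h_tC(t,t)\big(-\Gamma'_{ikk}+\tfrac12\Gamma_{ikk}\big)(y_t)\,dt+o(1).$$

Also, $\partial^k_t\chi$ is $\varepsilon h_t$ times a bounded function of $y_L$ that vanishes off $\Omega$. Thus $U$ vanishes off $\Omega$ and $U=\chi U_0+o(1)$. By (9),

$$E|U|^2=E\,\chi^2\Phi_L+o(1).$$

Next, (7) and (8) give the exact identity

$$E\,\Delta\cdot U=-E\,\chi\iint C(t,u)h_u\,dA_t^{ik}\,d\Theta_u^{ik}.$$

By (10), the part $\varepsilon\,d\zeta$ of $d\Theta$ contributes $-\varepsilon E\,\chi\Phi_L+o(\varepsilon)$.

For the part $(J_u-I)\,du$, condition on the path. This replaces $dA_t$ by $\frac12h_t\Gamma_t[W_t]\,dt$. Integration by parts under the Gaussian prior then replaces $W^l_t$ by $\partial_t^l$, acting on $\chi\Gamma_t(J_u-I)$. Each resulting term contains a factor $\varepsilon$ and one of $J_u-I$ and $\nabla J(y_u)$. This part is therefore $o(\varepsilon)$.

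Substituting in $E|\Delta|^2\ge-2\varepsilon E\,\Delta\cdot U-\varepsilon^2E|U|^2$ and using (8) completes the proof. ∎

**Proof of Theorem 1.** By (8), $D(\nu)\ge D_0$. If $D(\nu)/D_0\to1$ along some sequence, Proposition 2 shows that $\nu$ is balanced. If $\nu$ is balanced, Proposition 1 gives the upper bound, and Proposition 2 with $\chi=1$ gives the lower bound. ∎

## 6. Optimal arrays

Let $D^*=\inf_\nu D(\nu)$, where the infimum is taken at each $\lambda$ over all arrays, with all period lattices. The movement model is any of those in Section 2.

**Theorem 2.** Let there be one shape, the standard Gaussian density, and let $\lambda\to\infty$.

(a) If $m=1$, the uniform array has error $D_0+\varepsilon^4(B_n+o(1))$, whereas

$$D^*=D_0+\varepsilon^4\Big(B_n-\frac{G_n}{2e}+o(1)\Big).$$

The array $(1+\cos s)\,ds$ attains this expansion.

(b) If $m\ge2$, then $D^*=D_0+\varepsilon^4(mB_n+o(1))$. The uniform array attains this expansion, and every other fixed array has $\liminf D(\nu)/D_0>1$.

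In both cases the optimizer is asymptotically unique. If $D(\nu^\lambda)=D^*+o(\varepsilon^4)$, then a uniformly random translate of $\nu^\lambda$ converges in law, for the vague topology, to a uniformly random translate of the array named.

**Proof.** We first find all measures, periodic or not, with $\omega(0)<\infty$ and $J\equiv I$. Gaussian convolution is injective on such measures, since they are tempered. By (3), the condition is $VI+\nabla^2V=I$.

For $m=1$ the solutions are $V=1+\rho\cos(y+\theta)$ with $\rho\ge0$, which correspond to

$$\nu(ds)=\big(1+\rho\sqrt e\cos(s+\theta)\big)\,ds .$$

Nonnegativity means $\rho\le e^{-1/2}$. Since $\langle|\Gamma|^2\rangle=\rho^2/2$, the largest value is $1/(2e)$.

For $m\ge2$, differentiation shows that $\delta_{ik}\partial_lV$ is symmetric in its three indices. Taking $i=k\ne l$ gives $\partial_lV=0$. Hence $V=1$ and $\nu$ is uniform.

In both cases $\bar\beta=m$, so Theorem 1 gives the assertions about fixed arrays and the upper bounds on $D^*$.

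For the lower bounds, take any arrays with $D(\nu^\lambda)\le D_0+O(\varepsilon^4)$. The translates $\nu^\lambda(y_L+\cdot)$ are stationary random measures of unit intensity, so their laws are tight. Pass to a subsequence converging in law to a stationary measure $\nu^\infty$, whose intensity is at most one. Integrals of continuous, Lebesgue integrable functions converge jointly in law, because their tails have uniformly small means. In particular this holds for $(\omega,J,\beta,\Gamma)(y_L)$.

By Proposition 2, $\nu^\infty$ has $J(0)=I$ almost surely. Stationarity and continuity give $J\equiv I$, so $\nu^\infty$ is almost surely one of the measures just listed. Their functions $\omega$ have a common bound, and we choose $R$ above it. Now $(2\chi-\chi^2)\Phi_L$ is uniformly bounded and is a continuous function of the converging variables. Proposition 2 and stationarity give

$$\liminf\varepsilon^{-4}\big(D(\nu^\lambda)-D_0\big)\ge B_n\bar\beta-G_nE\langle|\Gamma|^2\rangle,$$

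where $\Gamma$ is that of $\nu^\infty$. This proves the lower bounds. If the optimal expansion is attained, $\nu^\infty$ must almost surely maximize $\langle|\Gamma|^2\rangle$. For $m=1$, stationarity then makes its phase uniform. ∎

**Remark 2.** The advantage does not require a continuum of cells. Fix $\lambda$, cut a period into short intervals, and lump the mass of $\nu$ in each interval into one cell. A decoder can redistribute the label of each spike over its interval according to $\nu$. As the mesh tends to zero, the joint law of path and data converges in total variation to that for $\nu$. Applying a bounded, nearly optimal estimator for $\nu$ shows that any strict advantage over the uniform array survives with finitely many cells per period.

The ripple has a counterpart for other shapes.

**Corollary.** Let $m=1$, and let $f$ be a single even shape as in Section 3. There is a $k>0$ with $\int f\,(\ell')^2\cos kx\,dx=0$. For any such $k$, the error of the uniform array exceeds that of $(1+\cos ks)\,ds$ by

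$$\varepsilon^4\Big\{\frac{G_n}8\Big(\int f\,(\ell')^3\sin kx\,dx\Big)^2+o(1)\Big\}.$$

Thus the uniform array is beaten at all high rates whenever the last integral is nonzero.

**Proof.** The even Schwartz function $f(\ell')^2$ vanishes at zero, so its Fourier transform integrates to zero. The transform equals one at the origin and therefore changes sign. At a zero $k$ the rippled array is balanced, with $\Gamma(y)=\frac12\sin ky\int f(\ell')^3\sin kx\,dx$. The uniform array has $\Gamma=0$. Apply Theorem 1. ∎

In the plane, patterns return when the fields are elongated in two perpendicular directions, however slightly.

**Theorem 3.** Let $m=2$. Take two Gaussian shapes of equal mass, with precision matrices $\mathrm{diag}(\mu_1,\mu_2)$ and $\mathrm{diag}(\mu_2,\mu_1)$, where $\mu_1>\mu_2>0$ and $\mu_1+\mu_2=2$. Put $\alpha_j=2\mu_je^{1/\mu_j}/(\mu_1-\mu_2)$. As $\lambda\to\infty$,

$$D^*=D_0+\varepsilon^4\Big(B_n(\mu_1^2+\mu_2^2)-G_n\max\Big\{\frac4{\alpha_2^2},\frac8{(\alpha_1+\alpha_2)^2}\Big\}+o(1)\Big).$$

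The uniform array has the same expansion without the term in $G_n$. The optimal expansion is attained by stripes if $\alpha_1/\alpha_2\ge\sqrt2-1$, and by a square pattern otherwise. Both have period $\sqrt2\,\pi$.

**Proof.** By (3), $J\equiv I$ means

$$\partial_1\partial_2V=0,\qquad \mu_1V_1+\mu_2V_2+\partial_1^2V=1,\qquad \mu_2V_1+\mu_1V_2+\partial_2^2V=1 .$$

The first equation and the sum of the other two give $V=1+u_1+u_2$, where $u_j=\rho_j\cos(\sqrt2\,y^j+\theta_j)$ and $\rho_j\ge0$. Their difference gives $(\mu_1-\mu_2)(V_1-V_2)=2(u_1-u_2)$. Undoing the convolutions, we find the densities

$$\nu_1=1+\alpha_1u_1-\alpha_2u_2,\qquad \nu_2=1-\alpha_2u_1+\alpha_1u_2 .$$

These are nonnegative exactly when $\alpha_1\rho_1+\alpha_2\rho_2\le1$ and $\alpha_2\rho_1+\alpha_1\rho_2\le1$.

With $b=\mu_1/\mu_2$, the ratio $\alpha_1/\alpha_2=b\,e^{(1/b-b)/2}$ decreases from one as $b$ increases from one. The feasible set is therefore a quadrilateral with nonzero vertices $(1/\alpha_2,0)$, $(0,1/\alpha_2)$ and $(1,1)/(\alpha_1+\alpha_2)$. The convex function $\langle|\Gamma|^2\rangle=4(\rho_1^2+\rho_2^2)$ is largest at one of these. The first two give stripes and the third gives squares.

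Finally, $\bar\beta=\mu_1^2+\mu_2^2$. Theorem 1 gives the upper bound. The compactness argument for Theorem 2, applied to pairs of measures, gives the lower bound. ∎

The change from stripes to squares occurs when the ratio of the field axes, $\sqrt{\mu_1/\mu_2}$, is about $2.3$.

## 7. Comparison with measurement in white noise

For Brownian motion on a line, $\varepsilon^4=1/\lambda$ and $D_0=\lambda^{-1/2}\tanh(T\sqrt\lambda)$, so Theorem 2 gives (1). Twum-Danso and Brockett associate a white noise problem with their array by averaging the counting term in the variance equation. In this case the resulting steady state variance solves $\lambda\Sigma^2=1+\Sigma$. Each of the following errors has leading term $\lambda^{-1/2}$.

| Measurement model | Coefficient of $1/\lambda$ |
|---|---|
| Averaged variance equation | $1/2$ |
| Uniform Gaussian array | $3/8$ |
| Best periodic Gaussian array | $3/8-7/(144e)\approx0.357$ |
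| White noise with the same Fisher information | $0$ |

Rearranging the cells thus removes about five percent of the second order cost of using spikes in place of white noise, and no periodic rearrangement removes more. A regular lattice of fixed spacing is never balanced for this shape, so it already loses at first order.

All of these results concern high rates and fixed field shapes. We have not determined the rate at which the ripple begins to win, or the best array at low rates.

## Appendix A. The covariance kernel

We prove Lemma 1. The lower coefficients of $\mathcal D$ tend to zero. By the interpolation inequality for intermediate derivatives, $\mathcal E(g,g)$ is equivalent to the squared $H^n(0,L)$ norm $\|g\|^2$, uniformly for large $\lambda$. Also $\sup|g|\le K\|g\|$.

We use exponential weights, as in Combes and Thomas (1973). Put $\psi(u)=e^{\pm c(u-t)}$ and $g=\psi C_t$. For $c\le1$,

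$$K\|g\|\ge g(t)=\mathcal E(g/\psi,\psi g)\ge\mathcal E(g,g)-K'c\|g\|^2 .$$

For small $c$ this bounds $\|g\|$, and hence $\sup|g|$, which proves the exponential decay.

The functions $C(L-a,L-\cdot)$ are bounded in $H^n$. Any locally weak limit belongs to $H^n(0,\infty)$. In the limiting inner product, it reproduces the value at $a$ of every element with bounded support. It is therefore $C_n(a,\cdot)$, and pointwise convergence follows.

Finally, let $(g_i)$ be an orthonormal basis of $H^n(0,\infty)$ for that inner product. Then $C_n(a,b)=\sum_i g_i(a)g_i(b)$, and dominated convergence gives

$$2G_n=\sum_{i,k}\Big(\int_0^\infty C_n(0,a)g_i(a)g_k(a)\,da\Big)^2 .$$

If this vanished, then $\int C_n(0,a)g(a)^2\,da$ would vanish for every $g\in H^n(0,\infty)$. That would force $C_n(0,\cdot)=0$, which is false. ∎

## Appendix B. Moments of spike integrals

We prove Lemma 3. Let $\Lambda$ be the compensator of $N$. For predictable $H$ and $d\ge2$, the inequality of Novikov (1975) states that

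$$E\Big|\int H\,d\tilde N\Big|^d\le K_d\Big\{E\Big(\int H^2\,d\Lambda\Big)^{d/2}+E\int|H|^d\,d\Lambda\Big\}.$$

The event $\Omega$ is known from the start, so its indicator may be included in $H$. Our integrands carry a factor $\varepsilon$, and $\Lambda$ carries $\varepsilon^{-2}$. Integration over the labels contributes at most $K\omega(y_u)=O(1)$. The inequalities of Hölder and Minkowski then show that $\int k\,dX=O(\delta)$ for every deterministic $k$ that is bounded in $L^1$ and $L^\infty$. This includes the first assertion.

For the double integral, Lemma 1 gives

$$|h_tC(t,u)|\le Ke^{-c(L-t)/2}e^{-c(L-u)/2}.$$

Split the domain into $u<t$, $t<u$ and $t=u$. On each of the first two parts, integrate over the earlier time first. The inner integral is predictable, so the preceding estimate applies twice. With $k_t=h_tC(t,t)$, the diagonal contributes

$$\varepsilon^2\int k\,qq'\,d\tilde N+\varepsilon^2\int k\,qq'\,d\Lambda=O(\varepsilon\delta\delta')+O(\delta\delta'),$$

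which completes the proof. ∎
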